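# A one-step proof of the oracle inequalities for the regularized partially functional autoregressive model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the oracle inequalities stated by Chen, Koch and Xu (2019) for the sparse group LASSO estimator of the partially functional autoregressive (pFAR) model, under Gaussian errors and a restricted eigenvalue assumption. The usual argument bounds the errors by comparing objective values and then uses the Karush–Kuhn–Tucker conditions to count the selected coefficients. We use optimality once, along a single direction. This gives one inequality whose three terms are the prediction error, the estimation error and the number of selected coefficients, with the original constants. The original probability bound holds for every sample size when the design is independent of the errors. For the autoregressive design of fixed order, with strictly exogenous covariates, bounded second moments and a growing sieve, it holds for all sufficiently large samples.

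*Keywords:* Functional time series; Oracle inequality; Sparse group LASSO; Two-layer sparsity.

## 1 Introduction

A series of curves often depends both on its own past and on many scalar covariates. The pFAR model of Chen, Koch and Xu (2019) adds such covariates to the functional autoregression of Bosq (2000) and estimates the Fourier coefficients by the sparse group LASSO (Simon et al. 2013). Their main result, Theorem 3.1, bounds the prediction error, the $\ell_1$ estimation error and the number of selected coefficients.

Bounds of this kind have been established for the LASSO (Bunea et al. 2007; Bickel et al. 2009), the group LASSO (Lounici et al. 2011) and the multivariate sparse group LASSO (Li et al. 2015), the last being the model for the pFAR theorem. The simplest proofs of all three bounds known to us use optimality twice; see Lemma 3.1 and Theorem 3.1 of Lounici et al. (2011). First, a comparison of the objective at the estimator and at the truth gives a basic inequality, which controls the two errors, even in sum (Bühlmann and van de Geer 2011, Theorem 6.1). Second, the subdifferential of the penalty is computed, and the Karush–Kuhn–Tucker (KKT) conditions on the selected coordinates bound their number. Using first-order optimality in the direction of the truth sharpens the first step (Koltchinskii et al. 2011; Bellec and Tsybakov 2016), but does not count the selected coordinates.

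Lagged responses raise a further issue, since the design then depends on the noise. Kock and Callot (2015) handle vector autoregressions with a penalty level containing additional logarithmic factors. Kock et al. (2024) justify data-driven penalties through self-normalized block sums. Hansen et al. (2015) calibrate the LASSO for point processes by peeling an exponential martingale over the possible sizes of its variance, a device that we borrow.

Our aim is to replace the two uses of optimality by one. We move the estimator slightly toward the truth and, in the same step, move each nonzero entry toward zero by a common amount. The resulting gain in the penalty is proportional to the number of nonzero entries, so this number appears in the basic inequality itself. The remaining ingredients are classical, but we have not met this combined step in earlier work.

The paper contributes in three respects. 1) Under a restricted eigenvalue assumption, the three bounds come from one inequality, with no subdifferential, no KKT characterization and no separate sparsity lemma. 2) The argument applies unchanged to the tied coefficients of the pFAR model, for which the entrywise KKT conditions of the unrestricted problem need not hold. 3) Besides Gaussian regression with an independent design, we treat the autoregressive design with its data-dependent penalty level. Under Conditions C0–C2 below, we obtain the stated probability for all large $n$.

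Section 2 recalls the model and the estimator. Section 3 states and discusses the theorem, and Section 4 concludes. The complete proof is in the supplementary material that follows.

## 2 Regularized pFAR model

### 2.1 The model and its sieve form

The curves $Y_t(\tau)$, $\tau\in[0,1]$, and the scalar covariates $z_{t,\ell}$ satisfy

$$
Y_t(\tau)=\sum_{j=1}^p\int_0^1\beta_j(\tau-s)Y_{t-j}(s)\,ds+\sum_{\ell=1}^d\gamma_\ell(\tau)z_{t-1,\ell}+\varepsilon_t(\tau).
$$

Collect the Fourier coefficients of $Y_t$ and $\varepsilon_t$ at frequencies $0,\dots,s_n$ in row vectors $y_t$ and $e_t$ of length $S=2s_n+1$. With $x_t=(y_{t-1},\dots,y_{t-p},z_{t-1})$, the model gives

$$
y_t=x_tB_0+e_t,\quad t=p+1,\dots,n,\qquad\text{that is,}\qquad Y=XB_0+E. \tag{1}
$$

Here $X$ is $N\times P$, with $N=n-p$ and $P=pS+d$. We write $X_i$ and $E_k$ for the columns of $X$ and $E$.

The $P\times S$ matrix $B_0$ stacks $p$ lag matrices of size $S\times S$ on top of a $d\times S$ matrix. Convolution acts on each frequency separately. Hence each lag matrix is block diagonal, with one scalar block and $s_n$ blocks of the form $\left(\begin{smallmatrix}u&-v\\ v&u\end{smallmatrix}\right)$. Let $\mathcal B_F$ be the linear space of $P\times S$ matrices with this pattern.

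### 2.2 Estimation under two-layer sparsity

The entries of a matrix $B$ are partitioned into groups $B_g$, $g\in G$, with weights $\eta_g>0$. Let $|\cdot|_1$ and $\|\cdot\|_2$ be the entrywise $\ell_1$ and Euclidean norms, and let $\langle\cdot,\cdot\rangle$ be the entrywise inner product. For $\alpha>0$ and $\lambda\ge0$, put $\varsigma_g=\lambda\eta_g/\alpha$. The estimator $\hat B$ is any local minimizer over $\mathcal B$ of

$$
Q(B)=\frac1{2N}\|Y-XB\|_2^2+\alpha\,\Omega(B),\qquad \Omega(B)=|B|_1+\sum_{g\in G}\varsigma_g\|B_g\|_2. \tag{2}
$$

Chen et al. (2019) write the criterion for a general matrix and derive their estimation formulas under the block pattern. We therefore allow both $\mathcal B=\mathcal B_F$ and $\mathcal B=\mathbb R^{P\times S}$. Each space contains $B_0$ and is closed under the entrywise sign map, with $\operatorname{sign}(0)=0$.

## 3 Asymptotic Properties

Let $U$ be the largest diagonal entry and $\phi_{\max}$ the largest eigenvalue of $X'X/N$. Let $\Pi_1(B)$ be the number of nonzero entries of $B$. Denote by $J_1$ the set of nonzero positions of $B_0$, by $J_2$ the set of its nonzero groups, and put $\pi_1=|J_1|$.

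Chen et al. (2019) describe their hypotheses in words and defer the formulas and the proof to a supplement, which we have not seen. We state the restricted eigenvalue assumption in the form we recall from Li et al. (2015), whose theorem they follow. We need it only for the true supports, rather than for all index sets of those sizes.

**Assumption 1.** There are $\kappa_1,\kappa_2>0$ such that every $\Delta\in\mathcal B$ with

$$
|\Delta_{J_1^c}|_1+2\sum_{g\notin J_2}\varsigma_g\|\Delta_g\|_2\le 3|\Delta_{J_1}|_1+2\sum_{g\in J_2}\varsigma_g\|\Delta_g\|_2 \tag{3}
$$

satisfies

$$
\kappa_1\|\Delta_{J_1}\|_2\le \frac{\|X\Delta\|_2}{\sqrt N},\qquad \kappa_2\Big(\sum_{g\in J_2}\|\Delta_g\|_2^2\Big)^{1/2}\le \frac{\|X\Delta\|_2}{\sqrt N}.
$$

Throughout, $E_k\sim N(0,\sigma_k^2I_N)$ and $\sigma=\max_k\sigma_k>0$. For the autoregressive design we use three conditions. Let $\mathcal F_t$ be generated by $y_1,\dots,y_t$ and the whole covariate sequence $z$.

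- **C0.** For $t>p$, the innovation $e_t$ is independent of $\mathcal F_{t-1}$. If $\mathcal B=\mathbb R^{P\times S}$, its components at different frequencies are also independent.
- **C1.** The order $p$ is fixed and $s_n\to\infty$.
- **C2.** $\mathbb E x_{ti}^2\le\nu^2$ for all $t$ and $i$, where $\nu\ge\sigma$ and $\nu/\sigma$ is bounded in $n$.

Condition C0 makes precise the white noise and exogeneity assumptions of the model. Conditions C1 and C2 stand for the original sieve-growth and sub-Gaussian conditions. We need no growth rate, and only second moments.

**Theorem 3.1.** *Let $PS\ge2$, $X\ne0$, $r>\sqrt2$ and $\alpha=2\sigma r\{U\log(PS)/N\}^{1/2}$. Suppose that Assumption 1 holds, and put*

$$
K=\frac{\pi_1^{1/2}}{\kappa_1}+\frac{(\sum_{g\in J_2}\varsigma_g^2)^{1/2}}{\kappa_2}.
$$

*Suppose that either*

*(a) $Y=XB_0+E$ with $X$ fixed or independent of $E$, and $n$ is arbitrary; or*

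*(b) $X$ is the autoregressive design (1), C0–C2 hold, and $n$ is sufficiently large.*

*Then, with probability at least $1-(PS)^{1-r^2/2}$,*

$$
\frac1N\|X(\hat B-B_0)\|_2^2+\alpha|\hat B-B_0|_1+\frac{\alpha^2}{4\phi_{\max}}\Pi_1(\hat B)\le16\alpha^2K^2. \tag{4}
$$

*In particular,*

$$
\frac1N\|X(\hat B-B_0)\|_2^2\le 64\,\frac{\sigma^2r^2U\log(PS)}{N}\,K^2,
$$

$$
|\hat B-B_0|_1\le32\,\sigma r\sqrt{\frac{U\log(PS)}{N}}\;K^2,\qquad \Pi_1(\hat B)\le64\,\phi_{\max}K^2 .
$$

The last three bounds are those of Chen et al. (2019), with the same constants and the same penalty level. Each follows by keeping one term of (4). If Assumption 1 holds only on some event, the bounds hold on its intersection with the event in the theorem.

Case (a) is the regression setting of the earlier proofs, in which the design is treated as given. Case (b) cannot be reduced to it by conditioning. Every row of $Y$ except the last reappears in $X$, so $X$ and $B_0$ determine all but one row of $E$.

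In case (b), write $\xi=r\{\log(PS)\}^{1/2}$. For every $N\ge2$, we prove that (4) holds with probability at least $1-\omega_n(PS)^{1-r^2/2}$, where

$$
\omega_n=\frac1\xi+\frac5{PS}+\frac{8p}{P}\Big\lceil \xi^3+\xi\log\frac\nu\sigma\Big\rceil . \tag{5}
$$

Since $P\ge S\to\infty$ and $r^2\log P\le\xi^2\le2r^2\log P$, we have $\omega_n\to0$. Thus "sufficiently large" means $N\ge2$ and $\omega_n\le1$, and the failure probability is asymptotically of smaller order than stated. For small autoregressive samples $\omega_n$ can exceed one, and there we do not claim the bound without this factor.

## 4 Conclusion

Under Assumption 1, the three oracle bounds for the pFAR estimator are the terms of a single inequality, obtained by perturbing the estimator in one direction. For Gaussian errors and an independent design, a union bound completes the proof at every sample size. For the autoregressive design under C0–C2, fewer than $2pS$ of the $PS$ positions require a martingale argument, and its extra cost is absorbed once the sieve is large.

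## SUPPLEMENTARY MATERIAL

Let $I$ be the set of positions $(i,k)$ at which some member of $\mathcal B$ is nonzero, and define

$$
\mathcal A=\big\{|X_i'E_k|\le N\alpha/2\ \text{ for all }(i,k)\in I\big\}.
$$

Section S.1 proves (4) on $\mathcal A$ and bounds $\Pr(\mathcal A^c)$ in case (a). It is the complete replacement for the classical proof. Section S.2 supplies the probability bound for the autoregressive design.

### S.1 Proof of inequality (4) and of case (a)

Work on $\mathcal A$. Put

$$
\delta=\hat B-B_0,\quad D=\frac{\|X\delta\|_2}{\sqrt N},\quad Z=\operatorname{sign}(\hat B),\quad \Pi=\Pi_1(\hat B),\quad c=\frac{\alpha}{2\phi_{\max}},
$$

so that $|Z|_1=\|Z\|_2^2=\Pi$. We perturb $\hat B$ along $H=\delta+cZ\in\mathcal B$:

$$
\hat B-hH=\big[(1-h)\hat B-hcZ\big]+hB_0 .
$$

For small $h>0$, the bracket is $(1-h)\hat B$ with each nonzero entry moved toward zero by $hc$. This lowers the $\ell_1$ norm by $hc\Pi$ and raises no group norm. Hence

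$$
\Omega(\hat B-hH)\le(1-h)\Omega(\hat B)-hc\Pi+h\Omega(B_0).
$$

Insert this in $Q(\hat B)\le Q(\hat B-hH)$, use $Y-X\hat B=E-X\delta$, divide by $h$ and let $h\downarrow0$:

$$
\frac1N\langle X\delta,XH\rangle\le\frac1N\langle X'E,H\rangle+\alpha\{\Omega(B_0)-\Omega(\hat B)-c\Pi\}.
$$

The left side equals $D^2+\frac cN\langle X\delta,XZ\rangle$, which is at least

$$
\tfrac12D^2-\tfrac12c^2\phi_{\max}\Pi=\tfrac12D^2-\tfrac14\alpha c\,\Pi .
$$

On $\mathcal A$, the first term on the right is at most $\frac\alpha2|H|_1\le\frac\alpha2(|\delta|_1+c\Pi)$. Therefore

$$
\begin{aligned}
D^2+\frac{\alpha^2}{4\phi_{\max}}\Pi
&\le\alpha\big\{|\delta|_1+2\Omega(B_0)-2\Omega(\hat B)\big\}\\
&\le\alpha\Big\{3|\delta_{J_1}|_1-|\delta_{J_1^c}|_1+2\sum_{g\in J_2}\varsigma_g\|\delta_g\|_2-2\sum_{g\notin J_2}\varsigma_g\|\delta_g\|_2\Big\}.
\end{aligned} \tag{6}
$$

The second line uses the triangle inequality on $J_1$ and $J_2$, and $\hat B=\delta$ off these sets.

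The left side of (6) is nonnegative, so $\delta$ satisfies (3). Let $T$ be the left side of (4). Adding $\alpha|\delta|_1$ to (6), then applying the Cauchy–Schwarz inequality and Assumption 1, gives

$$
T\le4\alpha\Big\{|\delta_{J_1}|_1+\sum_{g\in J_2}\varsigma_g\|\delta_g\|_2\Big\}\le4\alpha KD\le4\alpha K\sqrt T .
$$

Thus $T\le16\alpha^2K^2$, which is (4).

For the probability, put $\epsilon=e^{-\xi^2/2}=(PS)^{-r^2/2}$, and note that $N\alpha/2=\sigma\xi\sqrt{NU}\ge\sigma\xi\|X_i\|_2$. If $X_i$ is independent of $E_k$, then $X_i'E_k$ is $N(0,\sigma_k^2\|X_i\|_2^2)$ given $X_i$. The Gaussian tail bound gives

$$
\Pr\big(|X_i'E_k|>N\alpha/2\big)\le\min(1,1/\xi)\,\epsilon . \tag{7}
$$

In case (a) this applies at every position, so $\Pr(\mathcal A^c)\le PS\epsilon=(PS)^{1-r^2/2}$. $\square$

### S.2 Proof of case (b)

We show that $\Pr(\mathcal A^c)\le\omega_nPS\epsilon$ for $N\ge2$.

*Positions without feedback.* By C0, the $\sigma$-field $\mathcal F_p$ and the vectors $e_{p+1},\dots,e_n$ are mutually independent. In particular, the covariate columns of $X$ are independent of $E$. A lag column is a function of $z$, the initial values and the innovations at its own frequency. When $\mathcal B=\mathbb R^{P\times S}$, it is therefore independent of the columns of $E$ at other frequencies. When $\mathcal B=\mathcal B_F$, those positions are not in $I$.

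So (7) applies throughout $I$, except in the diagonal blocks of the lag matrices. These blocks contain $p(1+4s_n)<2pS$ positions.

*The range of $U$.* By C2, $\mathbb EU\le P\nu^2$. Since $P\epsilon\le1$, Markov's inequality gives

$$
\Pr(\sqrt U>\nu/\epsilon)\le P\epsilon^2\le\epsilon .
$$

For a lower bound, choose $k$ with $\sigma_k=\sigma$. The $N-1$ variables $y_{p+1,k},\dots,y_{n-1,k}$ lie in one column of $X$. Given the past, each has density at most $1/(\sigma\sqrt{2\pi})$, so it falls in $[-2\sigma\epsilon,2\sigma\epsilon]$ with probability less than $2\epsilon$. If $\sqrt U<\sigma\epsilon$, fewer than $N/4\le(N-1)/2$ of them fall outside this interval, so at least half fall inside. By Markov's inequality, this has probability at most $4\epsilon$. Hence

$$
\mathcal R=\{\sigma\epsilon\le\sqrt U\le\nu/\epsilon\}\qquad\text{satisfies}\qquad\Pr(\mathcal R^c)\le5\epsilon .
$$

*Positions with feedback.* Fix $(i,k)$ and put $M=X_i'E_k/\sigma$. Since $x_t$ is $\mathcal F_{t-1}$-measurable, successive conditioning gives the standard bound $\mathbb E\exp(\theta M-\theta^2\|X_i\|_2^2/2)\le1$ for every real $\theta$ (see de la Peña et al. 2009). As $\|X_i\|_2^2\le NU$, it follows that

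$$
\mathbb E\exp\big(\theta|M|-\theta^2NU/2\big)\le2\qquad(\theta>0). \tag{8}
$$

Let $m=\lceil\xi^3+\xi\log(\nu/\sigma)\rceil$ and $w_j=\sigma\epsilon\,e^{j/\xi}$, so that $w_m\ge\nu/\epsilon$. On $\mathcal R$, some $j\in\{1,\dots,m\}$ satisfies $e^{-1/\xi}w_j\le\sqrt U\le w_j$. For the nonrandom number $\theta_j=\xi/(w_j\sqrt N)$, the quantity $u=\theta_j\sqrt{NU}$ then lies in $[\xi-1,\xi]$. If also $|M|>\xi\sqrt{NU}$, then

$$
\theta_j|M|-\frac{\theta_j^2NU}2\ge\xi u-\frac{u^2}2=\frac{\xi^2-(\xi-u)^2}2\ge\frac{\xi^2-1}2 .
$$

By (8) and Markov's inequality, this last event has probability at most $2\sqrt e\,\epsilon<4\epsilon$ for each $j$. Hence

$$
\Pr\big(\{|X_i'E_k|>N\alpha/2\}\cap\mathcal R\big)\le4m\epsilon .
$$

Adding the three contributions gives

$$
\Pr(\mathcal A^c)\le\frac{PS\epsilon}{\xi}+5\epsilon+2pS\cdot4m\epsilon=\omega_n(PS)^{1-r^2/2}.
$$

Since $\omega_n\to0$, case (b) follows from Section S.1. $\square$
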